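# Feedback Capacity of Channels Driven by Nonlinear and Chaotic Noise: A Riccati Formula in the Strong-Interference Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing feedback capacity formulas for power-constrained additive noise channels with memory concern Gaussian noise produced by a linear system. This paper treats noise produced by a nonlinear, partially observable and possibly chaotic system, $S_{t+1}=f(S_t)+\varepsilon BW_t$, $V_t=\varepsilon^{-1}g(S_t)+NW_t$, with $W_t$ white Gaussian, in the limit $\varepsilon\to0$ at fixed input power. We assume that the noise is stationary and ergodic with convergent state laws, that $f,g$ are Lipschitz and $C^1$ off a closed null set, and that finitely many values of $g$ determine the state in a Lipschitz way.

The first part of the paper derives a single-letter convex formula for the time-varying, possibly unstable, Gaussian noise obtained by linearizing along the orbits of $f$. The formula involves two Riccati equations with random coefficients.

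The second part shows that, for an unknown initial state, the operational feedback capacity of the nonlinear channel converges to this formula in three situations: nondegenerate driving noise, nonlinear autoregressions, and deterministic interference that obeys Pesin's entropy formula, added to Gaussian noise with a positive rational spectrum. Without the entropy formula the conclusion can fail. For a known initial state and an invertible, controllable realization, the limit is the same formula with the maximal solution of the first Riccati equation replaced by zero. Among the applications is a closed form, in terms of the Lyapunov exponent, for expanding first-order autoregressions above a power threshold.

## I. Introduction, Motivation, Main Results, and Prior Work

### A. The Problem and the Main Results

The channel studied here is

$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\,\mathbf E\sum_{t=1}^nX_t^2\le\kappa,\quad \kappa\in(0,\infty),\tag{1}$$

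with real inputs and noiseless feedback. The noise is the output of a nonlinear state space system,

$$S_{t+1}=f(S_t)+\varepsilon BW_t,\qquad V_t=\varepsilon^{-1}g(S_t)+NW_t,\tag{2}$$

where $W_t$ is white Gaussian. For small $\varepsilon$ the interference $\varepsilon^{-1}g(S_t)$ is much stronger than the input, while the fresh randomness entering at each step is comparable to the input. In general $V_t$ is far from Gaussian.

Following Charalambous, Kourtellaris and Louka [1], we separate two formulations.

**Case I) Formulation.** Neither terminal knows $S_1$, and the past noise need not determine the state.

**Case II) Formulation.** Both terminals know $S_1$, and $(S_1,V^{t-1})$ determines $S_t$.

**Motivation.** In [1], the Cover and Pombra $n$-block capacity [2] of *linear* partially observable state space (PO-SS) noise is expressed through two difference Riccati equations (DREs). The noise there may be time-varying and unstable, although the asymptotic analysis is limited to constant coefficients. Unstable noise has exponentially growing variance, so it is natural to ask which channels such a model describes.

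Equation (2) suggests an answer. Its linearization along an orbit of $f$ is a time-varying PO-SS noise. This noise is unstable when $f$ has a positive Lyapunov exponent, even though $V_t$ is stationary.

It is not evident that the linearization determines the capacity. Capacity requires $n\to\infty$ for fixed $\varepsilon$, whereas the linearization of a chaotic system is accurate for only about $\log(1/\varepsilon)$ steps. The encoder may also process the feedback nonlinearly. Indeed, Remark III.1 gives a case in which the linearized value is wrong.

**Main Results.** Results 2)–5) are under Assumptions (A1)–(A3) below.

1) The Cover and Pombra bound holds for non-Gaussian noise, up to an error that depends only on its relative entropy per symbol from the Gaussian noise (Theorem II.1).

2) The averaged block capacity of the linearized noise has a single-letter per unit time limit. It is a functional of two stationary DREs and is the value of a convex program (Theorem II.2).

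3) For Case I), this value $C^{\rm I}_\mu(\kappa)$ is asymptotically achievable on the nonlinear channel. The capacity exceeds it asymptotically by at most $5(\Delta^{1/3}+\Delta)$, where $\Delta$ is an entropy defect of the noise (Theorem III.1). The defect vanishes for nondegenerate driving noise, for nonlinear autoregressions, and for deterministic interference obeying Pesin's formula (Theorem III.2). In these cases
$$\lim_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)=C^{\rm I}_\mu(\kappa)\qquad\text{for every }\kappa>0 .$$
No hyperbolicity of $f$ is assumed.

4) For Case II), under a controllability condition, the capacity converges to the same formula evaluated at the zero solution of the first DRE, in place of the maximal one (Theorem IV.1).

5) Expanding first-order autoregressions have a closed-form limiting capacity above a power threshold. The capacity of unstable Gaussian AR(1) noise is the limiting capacity of a stationary noise (Corollary III.2). In moving average background noise, deterministic interference obeying Pesin's formula costs nothing in the limit without feedback. With feedback, it lowers the limiting capacity at high power if and only if it has positive entropy (Corollary III.3).

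### B. The Noise Model and the Code Definitions

The state space $\mathbb S$ is a product of copies of $\mathbb R$ and $\mathbb R/\mathbb Z$, of dimension $n_s$. For $s,\tilde s\in\mathbb S$, $s-\tilde s\in\mathbb R^{n_s}$ is a shortest representative of the difference. We write $f^k$ for the $k$th iterate, and
$$\Phi_m(s)=\big(g(s),g(f(s)),\dots,g(f^{m-1}(s))\big)^T .$$

**Definition I.1.** *Nonlinear PO-SS noise*

The noise is given by (2), with $f:\mathbb S\to\mathbb S$, $g:\mathbb S\to\mathbb R$, $B\in\mathbb R^{n_s\times n_w}$ and $0\ne N\in\mathbb R^{1\times n_w}$. The $W_t\sim N(0,I_{n_w})$ are independent of each other and of $S_1$. The parameter $\varepsilon$ runs through a sequence tending to zero, and the following hold.

**(A1)** For each $\varepsilon$, the process $(S_t,W_t)$ is stationary and ergodic, and the law $\mu_\varepsilon$ of $S_t$ has a finite second moment. Moreover, $\mu_\varepsilon\to\mu$ weakly.

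**(A2)** $f$ and $g$ are Lipschitz, and they are $C^1$ on an open set $\mathcal U$ with $\mu(\mathcal U)=1$.

**(A3)** There are $r\ge1$ and $c<\infty$ such that
$$|f^r(s)-f^r(\tilde s)|\le c\,|\Phi_r(s)-\Phi_r(\tilde s)|\qquad\text{for all } s,\tilde s\in\mathbb S.$$

The measure $\mu$ is $f$-invariant, and it need not be ergodic. Assumption (A3) takes the place of the detectability condition of [1].

For Case II) we also assume the following, where $A_k=f'(f^{k-1}(s))$.

**(A4)** $n_w=1$, and for some $c<\infty$ the matrix $\mathcal G=[A_r\cdots A_2B,\ \dots,\ A_rB,\ B]$ satisfies $\mathcal G\mathcal G^T\succeq c^{-1}I$ for $\mu$-almost all $s$.

When $n_w=1$, $(S_t,V_t)$ determines $W_t$ and hence $S_{t+1}$.

**Example I.1.** *Three noise models*

(a) *An oscillator with phase noise.* On $\mathbb R/\mathbb Z$, let $S_{t+1}=S_t+\varphi+\varepsilon W^1_t$ and $V_t=\varepsilon^{-1}\cos 2\pi S_t+W_t^2$, with $2\varphi\notin\mathbb Z$. Then (A1)–(A3) hold with $r=2$ and $\mu$ uniform.

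(b) *A nonlinear autoregression.* Let
$$V_t=\varepsilon^{-1}g(\varepsilon V_{t-1},\dots,\varepsilon V_{t-n_s})+W_t,\tag{3}$$
with $S_t=\varepsilon(V_{t-1},\dots,V_{t-n_s})$. Here (A3) always holds, with $r=n_s$.

(c) *Deterministic interference.* Let
$$V_t=\varepsilon^{-1}\bar g(\bar S_t)+U_t,\qquad \bar S_{t+1}=\bar f(\bar S_t),\qquad \bar S_1\sim\bar\mu,\tag{4}$$
where $\bar\mu$ is $\bar f$-invariant and ergodic. The process $U_t$ is stationary Gaussian and independent of $\bar S_1$. It has a stable linear realization and a spectral density bounded away from zero. The state $S_t$ consists of $\bar S_t$ and $\varepsilon$ times the state of $U_t$, so $\mu=\bar\mu\times\delta_0$.

**Definition I.2.** *Feedback codes*

The message $\mathsf M$ is uniform and independent of the noise. In Case I), $X_t$ is a function of $(\mathsf M,Y^{t-1})$, and the decoder observes $Y^n$. In Case II), both may also use $S_1$. Power and error probability are averaged over $\mathsf M$, $S_1$ and the noise. The suprema of the rates achievable with vanishing error probability are denoted by $C^{fb}_\varepsilon(\kappa)$ and $C^{fb,S}_\varepsilon(\kappa)$, respectively.

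### C. Approach of the Paper

**Step #1.** We prove two estimates on the Cover and Pombra problem that are uniform in the noise covariance. Uniformity matters because the covariances of unstable noise are exponentially ill-conditioned.

**Step #2.** We cut an arbitrarily long code into blocks of fixed length $m$, and linearize in each block around an $\varepsilon$-accurate estimate of the state. Revealing this estimate to the decoder costs $O(\log m)$ nats per block. The limits are taken in the order $n\to\infty$, $\varepsilon\to0$, $m\to\infty$.

### D. The Cover and Pombra Formula and Related Literature

Let $K_V=LL^T\succ0$ be an $m\times m$ covariance, with Cholesky factor $L$. The inputs of [2] have the form $X=QL^{-1}V+Z$, with $Q$ strictly lower triangular and $Z\sim N(0,K_Z)$ independent of $V$. For $\gamma>0$, define

$$J(K_V,\gamma)=\sup_{Q,\;K_Z\succeq0}\Big\{\frac12\log\frac{\det\big((L+Q)(L+Q)^T+K_Z\big)}{\det K_V}-\gamma\operatorname{tr}(QQ^T+K_Z)\Big\}.\tag{5}$$

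Thus $J=\sup_\kappa\{C_m^{fb}(\kappa)-\gamma m\kappa\}$, where $C_m^{fb}$ is the block capacity of [2]. In [1] it is called the finite transmission feedback information (FTFI) capacity.

Yang, Kavčić and Tatikonda [3] introduced Kalman filter inputs for Case II), and Kim [4] characterized the capacity of stationary Gaussian noise. Using a change of variables due to Gattami [5], Sabag, Kostina and Hassibi [6] obtained a convex program for time-invariant, possibly unstable, linear noise. Fay and Sabag [7] and Su, Xu and Han [8] recently showed that the feedback-independent part of the input can be removed for stationary Gaussian noise. All these works concern Gaussian noise. For constant coefficients our convex program is that of [6]. We know of no earlier capacity formula for the nonlinear noise (2).

Several ingredients come from elsewhere. Ihara [10] bounded the capacity of non-Gaussian noise by means of relative entropy. Linearization in small-noise filtering was studied by Picard [11], and Riccati equations with stationary coefficients by Bougerol [12]. We use the sequential Gaussian coupling of Talagrand [13], Gaussian decoding metrics in the manner of Lapidoth [14], and the dyadic bound on triangular truncation [15]. Time averaging of Riccati inequalities, and their tightening to equalities, appear for constant coefficients in [6], [7].

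Section II treats the linearized noise, Section III treats Case I), and Section IV treats Case II). The longer proofs are in the Appendix.

## II. Characterizations of the FTFI Capacity of the Linearized Noise

### A. Notation

Logarithms are natural. $H$ is differential entropy, or Shannon entropy for a discrete variable, and $H_R(V)$ is the entropy rate of $V$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $c$ denotes constants that depend only on the model, and not on $m,n,\varepsilon,\gamma,\kappa$. Constants $c_m$ may also depend on $m$.

### B. Two Uniform Estimates for the Cover and Pombra Problem

The first estimate shows that an optimal encoder does not concentrate its energy in a few directions.

**Lemma II.1.** *Bounds on optimal inputs*

(a) The supremum in (5) is attained, and every maximizer satisfies
$$\operatorname{tr}(QQ^T+K_Z)\le\frac m{2\gamma},\qquad \|K_Z\|\le\frac1{2\gamma},\qquad \|Q\|^2\le\frac{\lceil\log_2m\rceil^2}{2\gamma}.\tag{6}$$

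(b) $J$ is continuous in $K_V$, and a maximizer can be chosen measurably in $K_V$.

(c) $J\big(K_V,\gamma/(1+\delta)\big)\le J(K_V,\gamma)+m\delta/2$ for all $\delta>0$.

*Proof.* See Appendix VI-A. ∎

The second estimate applies to non-Gaussian noise and nonlinear encoders.

**Theorem II.1.** *Stability of the Cover and Pombra bound*

Let $\mathcal F$ be a $\sigma$-field, and let $v,X$ be square-integrable random vectors in $\mathbb R^m$. Suppose each $X_t$ is measurable with respect to $(\mathcal F,v^{t-1})$. Suppose the conditional relative entropy of $v$ from $N(0,K_V)$,
$$mD=\tfrac12\big(\mathbf E|L^{-1}v|^2-m\big)+\tfrac12\log\det(2\pi eK_V)-H(v|\mathcal F),\tag{7}$$
is finite. Then, with $\omega(D)=5D^{1/3}+4D$, for every $\gamma>0$,
$$H(X+v)\le\tfrac12\log\det(2\pi eK_V)+J(K_V,\gamma)+\gamma\,\mathbf E|X|^2+m\,\omega(D).\tag{8}$$

*Proof.* See Appendix VI-B. ∎

### C. The Tangent Noise and Its Two Riccati Equations

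**Definition II.1.** *Tangent noise*

Given an orbit $s_{t+1}=f(s_t)$, let $A_t=f'(s_t)$ and $C_t=g'(s_t)$, both set to zero if $s_t\notin\mathcal U$. The tangent noise is
$$\xi_{t+1}=A_t\xi_t+Bw_t,\qquad v_t=C_t\xi_t+Nw_t,\tag{9}$$
with $w_t$ independent standard Gaussian vectors. We write $v^m=\mathcal O\xi_1+\mathcal Tw^m$, where the matrices $\mathcal O,\mathcal T$ depend on $s_1$ and $m$.

Let $(s_t)_{t\in\mathbb Z}$ be the stationary random orbit with marginal $\mu$, and let $\theta$ be its time shift. A sequence is called *stationary* if it has the form $\phi\circ\theta^t$ for a measurable function $\phi$ of the orbit.

The first DRE is that of estimating the state from the past noise:
$$\begin{aligned}&R_t=C_t\Sigma_tC_t^T+NN^T,\qquad M_t=(A_t\Sigma_tC_t^T+BN^T)/R_t,\\ &\Sigma_{t+1}=A_t\Sigma_tA_t^T+BB^T-R_tM_tM_t^T.\end{aligned}\tag{10}$$

**Lemma II.2.** *Stationary solutions of the first DRE*

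Assume (A1)–(A3). There is $\sigma\ge1$ such that, almost surely, every positive semidefinite solution of (10) is $\preceq\sigma I$ after $r$ steps. Let $\Sigma_t^{(k)}$ be the solution started from $\sigma I$ at time $t-k$. As $k\to\infty$, it converges almost surely to the maximal stationary solution $\Sigma_t^+$. If $n_w=1$, then $\Sigma_t=0$ is also a stationary solution.

*Proof.* See Appendix VI-C. ∎

In Case I) we take $\Sigma_t=\Sigma_t^+$. In Case II) we take $\Sigma_t=\Sigma_t^{(k)}=0$.

The second DRE is that of the decoder. It corresponds to the input of [1], $X_t=\Lambda_t(\hat\xi_t-\mathbf E\{\hat\xi_t|y^{t-1}\})+Z_t$, where $\hat\xi_t$ is the encoder's state estimate and $y_t=X_t+v_t$:
$$\begin{aligned}&\Psi_t=(\Lambda_t+C_t)K_t(\Lambda_t+C_t)^T+K_{Z_t}+R_t,\\ &F_t=\big(A_tK_t(\Lambda_t+C_t)^T+R_tM_t\big)/\Psi_t,\\ &K_{t+1}=A_tK_tA_t^T+R_tM_tM_t^T-\Psi_tF_tF_t^T.\end{aligned}\tag{11}$$

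**Definition II.2.** *The Riccati formula*

A strategy is a stationary sequence $(\Lambda_t,K_{Z_t},K_t)$, with $K_{Z_t}\ge0$ and $K_t\succeq0$, that satisfies (11). Define
$$C_\mu(\kappa)=\sup\Big\{\mathbf E\,\frac12\log\frac{\Psi_0}{R_0}\ :\ \text{strategies with }\ \mathbf E\big\{\Lambda_0K_0\Lambda_0^T+K_{Z_0}\big\}\le\kappa\Big\}\tag{12}$$
and $H_\mu=\mathbf E\,\tfrac12\log(2\pi eR_0)$. Superscripts I and II indicate the choice of $\Sigma_t$ when needed.

### D. The Per Unit Time Limit

For a block of length $m\ge r$ with $s_1=s$, let
$$K_V(s)=\sigma\,\mathcal O\mathcal O^T+\mathcal T\mathcal T^T\ \text{ in Case I)},\qquad K_V(s)=\mathcal T\mathcal T^T\ \text{ in Case II)}.\tag{13}$$
Put $H_m(s)=\frac12\log\det(2\pi eK_V(s))$ and $J_m(s,\gamma)=J(K_V(s),\gamma)$.

For the convex form of (12), write
$$\mathcal X=\begin{bmatrix}K&\Gamma^T\\ \Gamma&\Pi\end{bmatrix},\qquad \mathcal L_t(\mathcal X)=\begin{bmatrix}A_t&0\\ C_t&1\end{bmatrix}\mathcal X\begin{bmatrix}A_t&0\\ C_t&1\end{bmatrix}^T+R_t\begin{bmatrix}M_t\\1\end{bmatrix}\begin{bmatrix}M_t\\1\end{bmatrix}^T .$$

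**Theorem II.2.** *Single-letter characterization for the tangent noise*

Assume (A1)–(A3), and also (A4) in Case II).

(a) $C_\mu(\kappa)$ is the supremum of $\mathbf E\frac12\log(\Psi_0/R_0)$ over stationary $\mathcal X_t$ such that
$$\mathcal X_t\succeq0,\qquad \mathcal L_t(\mathcal X_t)\succeq\operatorname{diag}(K_{t+1},0),\qquad \mathbf E\,\Pi_0\le\kappa,\tag{14}$$
where $\Psi_t$ is the last diagonal entry of $\mathcal L_t(\mathcal X_t)$. The function $C_\mu$ is finite, nondecreasing and concave.

(b) For every $\gamma>0$, as $m\to\infty$,
$$\frac1m\int H_m\,d\mu\to H_\mu,\qquad \frac1m\int J_m(\cdot,\gamma)\,d\mu\to j(\gamma):=\sup_{\kappa\ge0}\{C_\mu(\kappa)-\gamma\kappa\}.\tag{15}$$

*Proof.* See Appendix VI-D. ∎

By concavity,
$$C_\mu(\kappa)=\inf_{\gamma>0}\{j(\gamma)+\gamma\kappa\},\qquad\kappa>0.\tag{16}$$

## III. Asymptotic Analysis for Case I) Formulation

### A. Feedback Rates

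Define the *entropy defect* of the noise by
$$\Delta=H_\mu^{\rm I}-\liminf_{\varepsilon\to0}H_R(V).$$
It depends only on the noise, and not on $\kappa$.

**Theorem III.1.** *Feedback capacity with unknown initial state*

Assume (A1)–(A3). Then $0\le\Delta<\infty$, and for every $\kappa>0$,
$$C^{\rm I}_\mu(\kappa)\le\liminf_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)\le\limsup_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)\le C^{\rm I}_\mu(\kappa)+5(\Delta^{1/3}+\Delta).\tag{17}$$

*Proof.* See Appendices VI-E to VI-G. ∎

### B. Entropy Rates and the Limit of the Capacity

For Example I.1(c), let $h$ be the Kolmogorov–Sinai entropy of $(\bar f,\bar\mu)$. Let $\lambda^+$ be the sum of its positive Lyapunov exponents, counted with multiplicity. *Pesin's formula* is the identity $h=\lambda^+$. For a $C^2$ diffeomorphism of a compact manifold, it holds for invariant volumes [17], and in general it holds exactly for the Sinai–Ruelle–Bowen measures [18], [19].

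**Theorem III.2.** *Convergence of the feedback capacity*

Assume (A1)–(A3). Then $\Delta=0$, and hence
$$\lim_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)=C^{\rm I}_\mu(\kappa)\qquad\text{for all }\kappa>0,\tag{18}$$
in each of the following cases.

(a) $\int\log\big(\det K_V/\det\mathcal T\mathcal T^T\big)\,d\mu=o(m)$. This holds if the matrix $\begin{bmatrix}B\\N\end{bmatrix}$ has rank $n_s+1$, and it holds for every nonlinear autoregression (3).

(b) The noise is (4), and $h=\lambda^+$. Without this identity, $\Delta\le\lambda^+-h$.

*Proof.* See Appendix VI-H. ∎

The integrand in (a) is $2I(\xi_1;v^m)$. The condition says that the tangent noise carries information about its initial state at rate zero. It plays the role of the stabilizability condition of [1].

### C. Application Examples

**Corollary III.1.** *Generic smooth dynamics*

Let $\mathbb S$ be a torus, and let $\begin{bmatrix}B\\N\end{bmatrix}$ have rank $n_s+1$. For a residual set of pairs $(f,g)$, with $f$ a $C^2$ diffeomorphism and $g$ a $C^2$ function, (18) holds along every sequence $\varepsilon\to0$ on which $\mu_\varepsilon$ converges.

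*Proof.* The transition density of $S_t$ is bounded below, so the stationary law is unique and ergodic. By Takens's theorem [16], $\Phi_{2n_s+1}$ is an embedding for a residual set of such pairs. An embedding of a compact manifold has a Lipschitz inverse, which gives (A3). Now apply Theorem III.2(a). ∎

**Corollary III.2.** *Expanding autoregressions*

Let $V_t=\varepsilon^{-1}g(\varepsilon V_{t-1})+W_t$ be stationary. Suppose $g$ is bounded and Lipschitz, and is $C^1$ off a closed discrete set that contains no periodic point of $g$. Let $\alpha>1$.

(a) Suppose $|g'|\ge\alpha$ off that set and $\mu_\varepsilon\to\mu$. Then, for $\kappa\ge(\alpha-1)^{-2}$,
$$\lim_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)=\int\log|g'|\,d\mu+\frac12\log\Big(\kappa+\sum_{k\ge1}\int|(g^k)'|^{-2}\,d\mu\Big).\tag{19}$$

(b) Suppose $|g'|=\alpha$ off that set. Then, for every $\kappa>0$, $C^{fb}_\varepsilon(\kappa)$ converges to the Cover and Pombra limit $\lim_m\frac1mC^{fb}_m(\kappa)$ of the unstable noise $v_t=\alpha v_{t-1}+w_t$, $v_0\sim N(0,1)$.

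*Proof.* See Appendix VI-I. ∎

The first term of (19) is the Lyapunov exponent. An example for (b) is $g(s)=2\operatorname{dist}(s,\mathbb Z)+b$ with $b$ irrational. For constant $|g'|$, (19) reduces to the expression found for unstable Gaussian noise in [9, eqn. (I.31)].

The next corollary shows what ignorance of the initial state can cost. If $\bar S_1$ in (4) were known, the interference could be subtracted. The capacity would then be the feedback capacity $C_U^{fb}(\kappa)$ of the noise $U$ alone.

**Corollary III.3.** *Deterministic interference in moving average noise*

In (4), let $\bar f$ be a $C^2$ diffeomorphism of a torus, and let $\bar g$ be $C^1$, with some delay map $(\bar g,\bar g\circ\bar f,\dots,\bar g\circ\bar f^{k})$ an embedding. Suppose $h=\lambda^+$, and let $U_t=W_t-aW_{t-1}$ with $0<|a|<1$.

(a) Without feedback, the capacity converges to the nonfeedback capacity of $U$, whatever the value of $h$.

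(b) If $h=0$, then $\lim_{\varepsilon\to0} C^{fb}_\varepsilon(\kappa)=C_U^{fb}(\kappa)$ for all $\kappa>0$.

(c) If $h>0$, there is $\beta<1$ such that, for all $\kappa>0$,
$$\lim_{\varepsilon\to0}C^{fb}_\varepsilon(\kappa)=C^{\rm I}_\mu(\kappa)\le\tfrac12\log\big(\kappa+1+a^2+2|a|\sqrt{\beta\kappa}\big).\tag{20}$$
This is strictly less than $C_U^{fb}(\kappa)$ for all large $\kappa$.

*Proof.* See Appendix VI-J. ∎

The loss arises at the encoder. The decoder sees the whole block and can remove the interference. The encoder must act causally, and the expanding directions of $\bar f$ mask the latest samples of $U$.

**Remark III.1.** *Pesin's formula cannot be dropped*

In Corollary III.3, take instead for $\bar\mu$ the point mass at a fixed point with an eigenvalue outside the unit circle, so that $h=0<\lambda^+$. The interference is then a known constant, and $C^{fb}_\varepsilon=C_U^{fb}$.

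On the other hand, $\|\mathcal O\|$ grows exponentially by (A3), while $\|\mathcal T\|\le2$. Hence $\log(\det K_V/\det\mathcal T\mathcal T^T)$ grows linearly, and $R_0>1$. The inequality in (20) is proved with $\beta=\mathbf E\,R_0^{-1}$ and without Pesin's formula. Therefore (18) fails for large $\kappa$.

## IV. Asymptotic Analysis for Case II) Formulation

**Theorem IV.1.** *Feedback capacity with known initial state*

Assume (A1)–(A4). Then, for every $\kappa>0$,
$$\lim_{\varepsilon\to0}C_\varepsilon^{fb,S}(\kappa)=C^{\rm II}_\mu(\kappa),$$
where $C^{\rm II}_\mu$ is (12) with $\Sigma_t=0$, that is, with $R_t=N^2$ and $M_t=B/N$.

*Proof.* See Appendices VI-E to VI-G, which treat both formulations together. ∎

**Remark IV.1.** *Comparison of the two formulations*

In the limit, the distinction stressed in [1] becomes the choice of a stationary solution of (10): the maximal one for Case I), and zero for Case II). For nonlinear autoregressions these coincide. They differ already for linear moving average noise that is not minimum phase; see [6, Theorem 3] and the comments after it.

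## V. Conclusion

Under the conditions of Theorems III.2 and IV.1, the two DREs of linear PO-SS noise determine the operational feedback capacity of nonlinear noise in the strong-interference limit. Time-varying unstable Gaussian noise is thus the local description of stationary chaotic noise.

The results are asymptotic in $\varepsilon$ and give no rate of convergence. For degenerate driving noise outside Theorem III.2, Case I) is determined only to within the bounds (17).

## VI. Appendix

### A. Proof of Lemma II.1

(a) Put $\nu=1/(2\gamma)$, $G=L+Q$ and $P=GG^T+K_Z$. Since $G$ is triangular with the diagonal of $L$, we have $P\succ0$. The objective tends to $-\infty$ as the energy $\operatorname{tr}(QQ^T+K_Z)$ grows, so a maximizer exists. Its first-order conditions are
$$\nu P^{-1}\preceq I,\qquad \nu P^{-1}K_Z=K_Z,\qquad Q=\text{strictly lower triangular part of }E:=\nu P^{-1}G .$$
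Hence
$$EE^T+K_Z=\nu^2P^{-1}(GG^T+K_Z)P^{-1}=\nu^2P^{-1}\preceq\nu I .$$
This gives the first two bounds in (6), and $\|E\|^2\le\nu$.

Repeated halving of the index set writes $Q$ as a sum of $\lceil\log_2m\rceil$ matrices. Each consists of submatrices of $E$ with disjoint rows and disjoint columns, so each has norm at most $\|E\|$. The third bound follows.

(b) By (6), the maximization can be restricted to a compact set that does not depend on $K_V$. The objective is jointly continuous, so the maximum theorem and its measurable version apply.

(c) Let $\gamma'=\gamma/(1+\delta)$. Using a maximizer for $\gamma'$ in the problem for $\gamma$ lowers the objective by at most $(\gamma-\gamma')m/(2\gamma')=m\delta/2$. ∎

### B. Proof of Theorem II.1

We use Talagrand's inequality [13]: if the increasing map $\tau$ carries an absolutely continuous law $\pi$ on $\mathbb R$ to $N(0,1)$, then $\int|x-\tau(x)|^2d\pi$ is at most twice the relative entropy of $\pi$ from $N(0,1)$.

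Let $\iota=L^{-1}v$. Let $\eta_t$ be the image of $\iota_t$ under this map, formed with the conditional law of $\iota_t$ given $(\mathcal F,\iota^{t-1})$. Then $\eta_t$ is standard Gaussian and independent of $(\mathcal F,\iota^{t-1})$. Consequently $\eta\sim N(0,I)$, and the chain rule gives
$$\mathbf E|\iota-\eta|^2\le2mD .$$

By causality, $Q=\mathbf E\{X\eta^T\}$ is strictly lower triangular. Put $K_X=\mathbf E\{XX^T\}$, $K_Z=K_X-QQ^T\succeq0$ and $\tilde y=X+L\eta$. For $\delta>0$, let
$$P=\mathbf E\{\tilde y\tilde y^T\}+\delta K_X=(L+Q)(L+Q)^T+K_Z+\delta K_X .$$
The pair $(Q,K_Z+\delta K_X)$ has energy $(1+\delta)\mathbf E|X|^2$. By (5) with $\gamma/(1+\delta)$, and Lemma II.1(c),
$$\tfrac12\log(\det P/\det K_V)\le J(K_V,\gamma)+\gamma\,\mathbf E|X|^2+m\delta/2 .$$

Since $L\eta=\tilde y-X$,
$$K_V\preceq(1+\delta)\mathbf E\{\tilde y\tilde y^T\}+(1+\delta^{-1})K_X=(1+\delta^{-1})P .$$
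Writing $X+v=\tilde y+L(\iota-\eta)$, we obtain
$$\big(\mathbf E|P^{-1/2}(X+v)|^2\big)^{1/2}\le\sqrt m+\sqrt{2mD(1+\delta^{-1})} .$$

Now use $H(X+v)\le\frac12\log\det(2\pi P)+\frac12\mathbf E|P^{-1/2}(X+v)|^2$. This gives (8) with $\omega(D)$ replaced by
$$\delta/2+\sqrt{2D(1+\delta^{-1})}+D(1+\delta^{-1}).$$
If $D=0$, let $\delta\to0$. Otherwise take $\delta=D^{1/3}$, and bound each of $D^{1/2}$ and $D^{2/3}$ by $D^{1/3}+D$. ∎

### C. Proof of Lemma II.2, and a Decomposition of $\mathcal O$

The set $\mathcal U_m=\bigcap_{0\le k<m}f^{-k}(\mathcal U)$ is open and has $\mu$-measure one. Differentiating (A3) on $\mathcal U_r$ gives $|A_{t+r-1}\cdots A_tx|\le c|\Phi_r'(s_t)x|$ for all $x$. Hence, almost surely,
$$A_{t+r-1}\cdots A_t=\Xi_t\,\Phi_r'(s_t)\qquad\text{for some }\Xi_t\text{ with }\|\Xi_t\|\le c.\tag{21}$$
If $x_{k+1}=A_kx_k+a_k$ and $y_k=C_kx_k+b_k$, it follows that
$$|x_{t+r}-\Xi_t\,y_t^{t+r-1}|\le c\sum_{k=t}^{t+r-1}(|a_k|+|b_k|),\tag{22}$$
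whatever the value of $x_t$.

A solution of (10) is the error covariance of the best linear estimate of the state of (9). So (22) provides $\sigma$.

The Riccati map is monotone, and hence $\Sigma_t^{(l)}\preceq\Sigma_t^{(k)}$ whenever $l\ge k+r$. For each $x$, the upper limit of $x^T\Sigma_t^{(k)}x$ is therefore at most its infimum, so the sequence converges. The limit is a stationary solution. Every stationary solution is $\preceq\sigma I$, and hence is dominated by every $\Sigma_t^{(k)}$. The statement for $n_w=1$ follows by substitution. ∎

We also need to separate the effect of the initial state from the rest of the noise. Let $L$ be the Cholesky factor of (13). There are measurable matrix functions $\mathcal O_1,\mathcal O_2$ of $s$ such that
$$\mathcal O=\mathcal O_1+L\mathcal O_2,\qquad \|\mathcal O_1\|,\|\mathcal O_2\|\le c\tag{23}$$
on an open set of $\mu$-measure one, with the bound $c_m$ elsewhere.

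In Case I), take $\mathcal O_1=0$ and $\mathcal O_2=L^{-1}\mathcal O$, which is a contraction.

In Case II), by continuity, $\mathcal G\mathcal G^T\succ(2c)^{-1}I$ on an open set of measure one. On this set, any initial state $x$ is steered to zero in $r$ steps by a sequence $w^\circ$ that is linear in $x$, vanishes after time $r$, and satisfies $|w^\circ|\le c|x|$. The output $\mathcal O_1x:=\mathcal Ox+\mathcal Tw^\circ$ also vanishes after time $r$, so its norm is at most $c|x|$. Since $L=\pm\mathcal T$, (23) follows. Off this set, take $\mathcal O_1=0$.

### D. Proof of Theorem II.2

For a fixed orbit, consider the innovations model
$$\hat\xi_{t+1}=A_t\hat\xi_t+M_t\hat I_t,\qquad v_t=C_t\hat\xi_t+\hat I_t,\qquad y_t=X_t+v_t,\tag{24}$$
with jointly Gaussian variables and $\hat I_t\sim N(0,R_t)$ independent of $(\hat\xi_t,X_t,y^{t-1})$. If $\mathcal X_t=\operatorname{cov}\big((\hat\xi_t,X_t)\,|\,y^{t-1}\big)$, then $\mathcal L_t(\mathcal X_t)=\operatorname{cov}\big((\hat\xi_{t+1},y_t)\,|\,y^{t-1}\big)$. The matrix $K_{t+1}$ is the Schur complement of $\Psi_t$ in it. With $\Gamma=\Lambda K$ and $\Pi=\Lambda K\Lambda^T+K_Z$, this is (11).

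Since $M_t$ and $R_t$ are bounded, (22) gives
$$\operatorname{tr}K_{t+r}\le c\Big(1+\sum_{k=t}^{t+r-1}\mathbf E\{X_k^2\,|\,\text{orbit}\}\Big).\tag{25}$$

*Part (a).* Every strategy satisfies (14), with the same power and rate.

Conversely, let $\mathcal X_t$ satisfy (14). Keep $\Gamma_t,\Pi_t$ fixed, and repeatedly replace every $K_{t+1}$ by the Schur complement of $\Psi_t$ in $\mathcal L_t(\mathcal X_t)$. Schur complements are monotone, so the iterates increase. After $r$ or more iterations, each $K_{t+r}$ results from $r$ exact steps of (11) with input variances $\Pi_k$. The iterates are therefore bounded by (25). Their limit satisfies the Schur complement relation with equality, and $\Psi_t$ has not decreased. Then $\Lambda=\Gamma K^\dagger$ and $K_Z=\Pi-\Gamma K^\dagger\Gamma^T$ define a strategy.

The program (14) is convex, so $C_\mu$ is concave. It is clearly nondecreasing. By (25), $C_\mu(\kappa)\le\frac12\log(c(1+\kappa))$.

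*Part (b), the entropy.* Let $R_t^{(k)},M_t^{(k)}$ correspond to $\Sigma_t^{(k)}$. They are uniformly bounded, they converge almost surely to $R_t,M_t$, and $R_t^{(k)}\ge|N|^2$. Since $H_m(s_1)=\sum_{t=1}^m\frac12\log(2\pi eR_t^{(t-1)})$, the first limit in (15) follows from stationarity.

*Part (b), upper bound.* For each orbit, apply a maximizer of $J_m(s_1,\gamma)$ to the tangent noise with covariance (13). Then (24) holds with $\hat\xi_1=0$ and coefficients $R_t^{(t-1)},M_t^{(t-1)}$. Denote the resulting conditional covariances by $\mathcal X^m_t$. Then
$$J_m(s_1,\gamma)\le\sum_{t=1}^m\Big\{\tfrac12\log\big(\Psi^m_t/R_t^{(t-1)}\big)-\gamma\,\Pi_t^m\Big\}.$$

Define $\bar{\mathcal X}^m=\frac1m\sum_{t=1}^m\mathcal X_t^m\circ\theta^{-t}$. Shift the matrix inequality of time $t$ to time $0$, and average over $t$. Because $K_1^m=0$ and $K^m_{m+1}\succeq0$,
$$\mathcal L_0(\bar{\mathcal X}^m)+\mathcal E_m\succeq\operatorname{diag}(\bar K^m\circ\theta,\,0),$$
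where the matrices $\mathcal E_m$ are uniformly bounded and tend to zero almost surely. By Jensen's inequality,
$$\frac1m\int J_m\,d\mu\le\mathbf E\Big\{\tfrac12\log\big(\Psi_0(\bar{\mathcal X}^m)/R_0\big)-\gamma\,\bar\Pi^m\Big\}+o(1).$$

By (6) and (25), the $\bar{\mathcal X}^m$ are bounded in $L^1$. Komlós's theorem [20] states that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely to an integrable limit. Apply it within a subsequence that realizes the upper limit of the left side.

The limit satisfies the matrix inequalities in (14). The objective is concave, the logarithms are uniformly integrable, and Fatou's lemma applies to the power. Hence the upper limit is at most $j(\gamma)$.

*Part (b), lower bound.* Fix a strategy of finite power. By (25), $\mathbf E\operatorname{tr}K_1<\infty$. For each orbit, run (24) with this strategy and $\hat\xi_1\sim N(0,K_1)$. Then $H(y^m)=\sum_t\frac12\log(2\pi e\Psi_t)$. Moreover $v=\mathcal O\hat\xi_1+v^\circ$, where $v^\circ$ is independent of $\hat\xi_1$ and has covariance $\mathcal O\Sigma_1\mathcal O^T+\mathcal T\mathcal T^T\preceq K_V$.

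Apply Theorem II.1 with $\mathcal F$ generated by $(\hat\xi_1,Z^m)$, with input $X+\mathcal O_1\hat\xi_1$ and noise $v-\mathcal O_1\hat\xi_1$. By (7) and (23),
$$mD\le c\operatorname{tr}K_1+H_m(s_1)-\sum_{t=1}^m\tfrac12\log(2\pi eR_t).$$
Thus the mean of $D$ over orbits tends to zero. The mean input energy is $m\,\mathbf E\Pi_0+o(m)$. Averaging (8) over orbits, and using the concavity of $\omega$, gives
$$\mathbf E\,\tfrac12\log(\Psi_0/R_0)-\gamma\,\mathbf E\Pi_0\le\liminf_m\frac1m\int J_m\,d\mu .\qquad∎$$

### E. Linearization in a Block

*An estimate of the state.* Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $\mathbb S$. For $u\in\mathbb R^r$, let $\tilde s$ be the first point of a fixed countable dense set that minimizes $|\Phi_r(\tilde s)-\varepsilon u|$ to within $\varepsilon$. Let $\psi(u)$ be the first point of $\mathcal N$ within distance $\varepsilon$ of $f^r(\tilde s)$.

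By the Lipschitz property, both $|\varepsilon V_{t-r}^{t-1}-\Phi_r(S_{t-r})|$ and $|S_t-f^r(S_{t-r})|$ are at most $c\varepsilon|W_{t-r}^{t-1}|$. With (A3), this gives
$$|\psi(V_{t-r}^{t-1}+x)-S_t|\le c\,\varepsilon\,\big(1+|x|+|W_{t-r}^{t-1}|\big)\qquad\text{for all }x\in\mathbb R^r.\tag{26}$$

*The centered noise.* Fix $m\ge r$ and a block starting at $t>r$. Let the reference point $q$ be either $\psi(V_{t-r}^{t-1})$ or $S_t$. Put
$$\xi=(S_t-q)/\varepsilon,\qquad w=W_t^{t+m-1},\qquad v=V_t^{t+m-1}-\varepsilon^{-1}\Phi_m(q).$$
Then $w$ is independent of $(q,\xi)$, $|\xi|\le c(1+|W_{t-r}^{t-1}|)$, and the law of $q$ tends to $\mu$. In Appendices VI-E to VI-G, matrices are evaluated at $q$, and $o(1)$ refers to $\varepsilon\to0$ with $m,\gamma$ fixed.

The vector $\varepsilon V_t^{t+m-1}$ is a fixed Lipschitz function of $(S_t,\varepsilon w)$, which is $C^1$ near $\mathcal U_m\times\{0\}$. Hence $e=v-\mathcal O\xi-\mathcal Tw$ satisfies $|e|\le c_m(|\xi|+|w|)$. It tends to zero uniformly for bounded $(\xi,w)$ and $q$ in compact subsets of $\mathcal U_m$. Therefore $\mathbf E|e|^2=o(1)$.

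For fixed $m$, $K_V(s)$ is bounded and has determinant at least $|N|^{2m}$. So $H_m$ and $J_m$ are bounded, and they are continuous on $\mathcal U_m$. Hence
$$\mathbf EH_m(q)\to\int H_m\,d\mu,\qquad \mathbf EJ_m(q,\gamma)\to\int J_m\,d\mu.\tag{27}$$

Finally, let $\iota=L^{-1}(v-\mathcal O_1\xi)=\mathcal O_2\xi+L^{-1}\mathcal Tw+L^{-1}e$. The matrix $L^{-1}\mathcal T$ is a contraction. By (23), every matrix function with $0\preceq\Theta(q)\preceq bI$ satisfies
$$\mathbf E\{\iota^T\Theta\iota\}\le\mathbf E\operatorname{tr}\Theta+b\,(c+o(1)).\tag{28}$$

### F. The Converse Parts of Theorems III.1 and IV.1

Let $\mathsf H_\varepsilon=H_R(V)$ in Case I), and $\mathsf H_\varepsilon=\frac12\log(2\pi eN^2)=H_\mu^{\rm II}$ in Case II). In both cases $\mathsf H_\varepsilon\ge\frac12\log(2\pi e|N|^2)$. Put $\Delta=H_\mu-\liminf\mathsf H_\varepsilon$, which is finite, and is zero in Case II).

Given the message, and $S_1$ in Case II), the map $V^n\mapsto Y^n$ is a triangular translation and preserves volume. By Fano's inequality, it suffices to bound $H(Y^n)-n\mathsf H_\varepsilon$.

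Pad the code with zeros so that $n=r+km$, and cut the last $km$ symbols into $k$ blocks. For fixed $\varepsilon$, $H(Y^r)\le O(\log n)$. For a block starting at $t$, write $\mathbf X,\mathbf Y$ for its inputs and outputs. Let $q=\psi(V_{t-r}^{t-1})$ and $\tilde q=\psi(Y_{t-r}^{t-1})$. Then
$$H(\mathbf Y|Y^{t-1})\le H(\mathbf Y|\tilde q)\le H(q|\tilde q)+H(\mathbf Y|q).$$

*The first term.* Since $\mathcal N$ is $\varepsilon$-separated, $\sum_{z\in\mathcal N}(1+|z-\tilde q|/\varepsilon)^{-n_s-1}\le c$. Using these weights as a test distribution, and then (26), gives
$$H(q|\tilde q)\le c\log\big(2+\mathbf E|X_{t-r}^{t-1}|^2\big).$$
The sum over all blocks is at most $ck\log(2+n\kappa/k)$.

*The second term.* Let $\mathcal F$ be generated by $(\mathsf M,V^{t-1})$, together with $S_1$ in Case II). Both $q$ and $\mathcal O_1\xi$ are $\mathcal F$-measurable: $\mathcal O_1=0$ in Case I), and $S_t$ is $\mathcal F$-measurable in Case II).

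Conditionally on $q$, apply Theorem II.1 with covariance $K_V(q)$, input $\mathbf X+\mathcal O_1\xi$ and noise $v-\mathcal O_1\xi$. We have $H(v|\mathcal F)\ge m\mathsf H_\varepsilon$. By (7) and (28) with $\Theta=I$, the mean of $D$ over $q$ is at most
$$D_{m,\varepsilon}=\frac1m\big(\mathbf EH_m(q)+c+o(1)\big)-\mathsf H_\varepsilon ,$$
which does not depend on the code or the block. Since $\omega$ is concave and increasing,
$$H(\mathbf Y|q)\le\mathbf EH_m(q)+\mathbf EJ_m(q,\gamma)+\gamma\,\mathbf E|\mathbf X+\mathcal O_1\xi|^2+m\,\omega(D_{m,\varepsilon}).$$

*The limits.* Sum over the blocks and let $k\to\infty$. The capacity is at most
$$\frac1m\Big\{\mathbf EJ_m(q,\gamma)+\gamma\big(\sqrt{m\kappa}+c+o(1)\big)^2+c\log(2+m\kappa)+o(1)\Big\}+D_{m,\varepsilon}+\omega(D_{m,\varepsilon}).$$
By (27) and (15), $\limsup_{\varepsilon\to0} D_{m,\varepsilon}\to\Delta$ as $m\to\infty$. In particular $\Delta\ge0$, because relative entropy is nonnegative. The upper limit of the capacity is thus at most $j(\gamma)+\gamma\kappa+\Delta+\omega(\Delta)$. Now use (16). ∎

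### G. The Direct Parts of Theorems III.1 and IV.1

*The encoder.* Fix $\gamma$ and $m$. In each block take $q=\psi(V_{t-r}^{t-1})$ in Case I), and $q=S_t$ in Case II). The encoder can compute $q$ from the feedback. In both cases $\mathcal O_1\xi=0$, so $\iota=L^{-1}v$.

Let $(Q,K_Z)$ be a measurable maximizer of $J_m(q,\gamma)$, and put $G=L+Q$ and $P=GG^T+K_Z$. Give each message an independent codeword of independent $N(0,1)$ symbols, and let $\zeta$ be its part in the block. The encoder sends
$$\mathbf X=Q\iota+K_Z^{1/2}\zeta,$$
which is strictly causal in the noise. The centered output is $y=\mathbf Y-\varepsilon^{-1}\Phi_m(q)=G\iota+K_Z^{1/2}\zeta$.

The transmission begins with $r$ zero symbols. It continues with $m$ runs, each made of $k$ consecutive blocks followed by one zero symbol.

*The decoder.* Let $\phi_K$ be the density of $N(0,K)$, and define the score of a block by
$$i=\log\frac{\phi_{GG^T}(y-K_Z^{1/2}\zeta)}{\phi_P(y)} .$$
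For each candidate message, the decoder recursively computes from $Y^n$ the inputs, noise and reference points that this message implies. It then sums the scores and compares the sum with a threshold.

For a wrong message, the codeword is independent of $(Y^n,S_1)$, and the reference point of a block depends only on earlier codeword symbols. The mean of $e^i$ over $\zeta$ is one. Hence the exponential of the total score has mean one, and the total score exceeds $z$ with probability at most $e^{-z}$.

*The true message.* Since $\det G=\det L$,
$$i=\tfrac12\log(\det P/\det K_V)+\tfrac12y^TP^{-1}y-\tfrac12|\iota|^2 .$$
Let $\Theta=I-G^TP^{-1}G$. Then $0\preceq\Theta\preceq I$ and $\operatorname{tr}\Theta=\operatorname{tr}(P^{-1}K_Z)$. Averaging over $\zeta$ turns the last two terms of $i$ into $\frac12(\operatorname{tr}\Theta-\iota^T\Theta\iota)$. Apply (28) to $\Theta$, and also to $Q^TQ$ with the bound (6). This gives
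$$\mathbf E\,i-\gamma\,\mathbf E|\mathbf X|^2\ge\mathbf EJ_m(q,\gamma)-c\log^2(2m)-o(1).\tag{29}$$

The process of $(S_t,W_t)$ and the true codeword symbols is stationary and ergodic; let $\tau$ be its shift. As $k\to\infty$, the mean score in the first run converges in $L^1$ to a $\tau^m$-invariant function $\bar i$. For $l=0,\dots,m-1$, the mean score in run $l+1$ then converges to $\bar i\circ\tau^l$. The average of these $m$ functions is $\tau$-invariant, so it equals $\mathbf E\,i$.

Thus every rate below $\mathbf E\,i/m$ has vanishing mean error probability. By Markov's inequality, a codebook can be chosen that also meets any power constraint above $\mathbf E|\mathbf X|^2/m$.

*Removing the multiplier.* Write $C_\varepsilon$ for the capacity in the case at hand. By (29), (27) and (15), letting $m\to\infty$,
$$\liminf_{\varepsilon\to0}\ \sup_{p>0}\{C_\varepsilon(p)-\gamma p\}\ge j(\gamma)\qquad\text{for all }\gamma>0.\tag{30}$$
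The function $C_\varepsilon$ is nonnegative and nondecreasing. It is concave by time sharing; in Case II), the first decoded message gives the decoder the state at the start of the second code.

Suppose $C_\varepsilon(\kappa)\le C_\mu(\kappa)-\delta$ along a subsequence, for some $\delta>0$. Supergradients $\gamma_\varepsilon$ of $C_\varepsilon$ at $\kappa$ lie in $[0,C_\mu(\kappa)/\kappa]$, so we may assume $\gamma_\varepsilon\to\gamma_0$. For $\gamma>\gamma_0$, the supremum in (30) is eventually at most $C_\varepsilon(\kappa)-\gamma_\varepsilon\kappa$. Hence
$$C_\mu(\kappa)-\gamma\kappa\le j(\gamma)\le C_\mu(\kappa)-\delta-\gamma_0\kappa .$$
Letting $\gamma\downarrow\gamma_0$ gives a contradiction. ∎

### H. Proof of Theorem III.2

(a) By the Markov property, $mH_R(V)\ge H(V^m|S_1)$. In view of (15) and the hypothesis, it suffices to prove that, for fixed $m$,
$$\liminf_{\varepsilon\to0}H(V^m|S_1)\ge\int\tfrac12\log\det(2\pi e\,\mathcal T\mathcal T^T)\,d\mu.\tag{31}$$

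Given $S_1=s$, the vector $v=V^m-\varepsilon^{-1}\Phi_m(s)$ is a function of $w=W^m$. Its density is at most $c_m=(2\pi|N|^2)^{-m/2}$, because $V_t$ is Gaussian with variance $|N|^2$ given $S_t$ and the past. In particular, its entropy is bounded below, uniformly in $s$ and $\varepsilon$.

Fix a centered ball $\mathbb B$. Uniformly for $s$ in a compact subset of $\mathcal U_m$, the map $w\mapsto v$ converges to $\mathcal T$ in $C^1(\mathbb B)$. Let $w^\perp$ be the orthogonal projection of $w$ on $\ker\mathcal T$. For small $\varepsilon$, the map $w\mapsto(v,w^\perp)$ is injective on $\mathbb B$, and its Jacobian tends to $\det(\mathcal T\mathcal T^T)^{1/2}$. Therefore
$$H(v\,|\,w\in\mathbb B)\ge H(w\,|\,w\in\mathbb B)-H(w^\perp|\,w\in\mathbb B)+\tfrac12\log\det\mathcal T\mathcal T^T-o(1).$$
As $\mathbb B$ grows, the difference of the two entropies on the right tends to $\frac m2\log2\pi e$.

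Now bound $H(v)$ below by its conditional entropy given the indicator of $\{w\in\mathbb B\}$. The complementary event, of probability $p$, contributes at least $p\log(p/c_m)$, which tends to zero as $\mathbb B$ grows. Integrating against $\mu_\varepsilon$ and exhausting $\mathcal U_m$ by compact sets proves (31).

It remains to check the two sufficient conditions. Under the rank condition, $I(\xi_1;v^m)\le I(\xi_1;\xi_2,v_1)\le c$. For (3), $v^{n_s}$ determines $\xi_{n_s+1}$, so $I(\xi_1;v^m)=I(\xi_1;v^{n_s})\le c$.

(b) Let $K_U$ be the covariance of $U^m$. Then $K_V\preceq K_U+\sigma\mathcal O\mathcal O^T$ and $K_U\succeq c^{-1}I$. Hence
$$H_m\le H(U^m)+\tfrac12\log\det(I+c\,\mathcal O^T\mathcal O).$$
By the multiplicative ergodic theorem [21], for almost every $s$ there is an orthonormal basis $(e_l)$ such that $\frac1t\log|A_t\cdots A_1e_l|$ tends to the $l$th Lyapunov exponent. The exponents of the $U$-component are negative. By Hadamard's inequality, the determinant is at most $\prod_l(1+c|\mathcal Oe_l|^2)$. Since its logarithm is at most $cm$, Fatou's lemma gives
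$$H^{\rm I}_\mu\le H_R(U)+\lambda^+.\tag{32}$$

Next, $H(V^n)=H(U^n)+I(\bar S_1;V^n)$. Fix a finite partition with $\bar\mu$-null boundaries, and let $\ell_t$ be the cell containing $\bar S_t$. Then
$$I(\bar S_1;V^n)\ge H(\ell^n)-\sum_{t=1}^nH(\ell_t|V^n).$$
By (26), for $t>r$, $\ell_t$ can be estimated from $V^n$ with an error probability that does not depend on $t$ and tends to zero with $\varepsilon$. The supremum of the entropy rate of $\ell_t$ over such partitions is $h$. Fano's inequality now gives
$$\liminf_{\varepsilon\to0}H_R(V)\ge H_R(U)+h.\tag{33}$$
Together, (32) and (33) give $\Delta\le\lambda^+-h$. ∎

### I. Proof of Corollary III.2

Since $g$ is bounded, the state chain satisfies Doeblin's condition, and its stationary laws are tight. An invariant probability measure has atoms only at periodic points, so every limit $\mu$ satisfies (A2). Theorem III.2(a) therefore applies. The tangent noise is $v_t=A_tv_{t-1}+w_t$ with $v_0=\xi_1$. Solutions of (10) vanish after one step, so we may take $\sigma=1$, and $H_m=\frac m2\log2\pi e+O(1)$.

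(a) Solving the recursion backward gives $v_t=u_t+\pi_tv_m$, where
$$\pi_t=(A_{t+1}\cdots A_m)^{-1},\qquad u_t=-\sum_{k=1}^{m-t}\frac{w_{t+k}}{A_{t+1}\cdots A_{t+k}} .$$
For $t<m$, put $\tilde y_t=y_t-\pi_ty_m=X_t+u_t-\pi_tX_m$. The map $y\mapsto(\tilde y,y_m)$ preserves entropy. Let $\nu=1/(2\gamma)$.

For a maximizer of $J_m$, $X_t$ is independent of $u_t$, and $\mathbf EX_m^2=O(\log^2m)$ by (6). Hence $\mathbf E|\tilde y|^2\le\mathbf E|X|^2+\mathbf E|u|^2+o(m)$. Also,
$$H(\tilde y)\le\tfrac{m-1}2\log2\pi\nu+\gamma\,\mathbf E|\tilde y|^2,\qquad H(y_m)\le\sum_{t=1}^m\log|A_t|+o(m).$$
Consequently, uniformly over orbits,
$$J_m\le\sum_{t=1}^m\log|A_t|+\frac m2(\log\nu-1)+\gamma\,\mathbf E|u|^2+o(m).\tag{34}$$

The map $w\mapsto u$ has norm at most $(\alpha-1)^{-1}$. So for $\nu\ge(\alpha-1)^{-2}$ we may take $Q=0$, $X_m=0$ and $\operatorname{cov}(X^{m-1})=\nu I-\operatorname{cov}(u^{m-1})$. Then $\tilde y\sim N(0,\nu I)$, and
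$$H(y_m|\tilde y)\ge H(y_m|X,w)\ge\sum_{t=1}^m\log|A_t| .$$
This input attains (34) up to $o(m)$.

Let $\rho>0$ be the sum over $k$ in (19). For $\nu\ge(\alpha-1)^{-2}$ we have shown that
$$j(\gamma)+\gamma\kappa=\int\log|g'|\,d\mu+\frac12(\log\nu-1)+\frac{\kappa+\rho}{2\nu}.$$
The right side has its minimum at $\nu=\kappa+\rho$, which is interior to this range. Since $j$ is convex, the minimum is global, and (16) gives (19).

(b) Multiplying $v_t$ by the sign of $A_1\cdots A_t$ turns the tangent noise into the AR(1) noise with coefficient $\alpha$. Such sign changes leave (5) unchanged. So $J_m(s,\gamma)$ equals the value for that noise for $\mu$-almost every $s$, and $C^{\rm I}_\mu$ is the same for all limits $\mu$.

By (15) and (16), $\limsup_m\frac1mC_m^{fb}(\kappa)\le C^{\rm I}_\mu(\kappa)$. The function $C_m^{fb}$ is concave, because its defining problem is convex in $(Q,\,QQ^T+K_Z)$. The argument following (30) therefore gives the matching lower limit. ∎

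### J. Proof of Corollary III.3

The state of $U$ is $W_{t-1}$, and the corresponding component of $f$ is zero. Thus (A3) follows from the embedding assumption, and (18) holds. Since $\Delta\ge0$, (32) and (33) give $\mathbf E\frac12\log R_0=h$. Also $R_0\ge1$.

Revealing $\bar S_1$ to the terminals shows that the capacities for $U$ alone are upper bounds, both with and without feedback.

(a) In Appendix VI-G, take $Q=0$, and let $K_Z$ be the water-filling covariance for $U^m$. The encoder then needs no feedback. We have $K_V\preceq K_U+\sigma\mathcal O\mathcal O^T$, and the last term has rank at most $n_s$. By eigenvalue interlacing,
$$\log\frac{\det(K_V+K_Z)}{\det K_V}\ge\log\frac{\det(K_U+K_Z)}{\det K_U}-n_s\log\big(1+\|K_Z\|\,\|K_U^{-1}\|\big).$$
The last term is bounded in $m$. Let $\varepsilon\to0$ and then $m\to\infty$.

(b) Here $R_t=1$. Hence $C_t\Sigma_t=0$, $M_t=B$ and $\Sigma_{t+1}=A_t\Sigma_tA_t^T$. It follows that $\Phi_r'(s_t)\Sigma_t=0$, and (21) gives $\Sigma_{t+r}=0$.

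Every feasible point of (14) for $U$ alone, extended by zeros, is then feasible for the full model and has the same value. The program for $U$ alone equals $C_U^{fb}(\kappa)$ by [6, Theorem 1].

(c) Write the tangent noise as $v=\bar{\mathcal O}\bar\xi+u$, where $\bar\xi$ is the interference component of $\xi_1$, and $u_t=w_t-aw_{t-1}$ for $t\ge2$. For any input in (5),
$$H(y)-H(v)=I(Z;y)\le I(Z;y\,|\,\bar\xi)\le H(X+u)-\tfrac m2\log2\pi e\le\tfrac m2\log\big(\tfrac1m\mathbf E|X+u|^2\big).$$
The conditional mean of $w_t$ given $(Z,v^t)$ has variance $1/R_t^{(t-1)}$. Hence
$$|\mathbf E\,X_{t+1}u_{t+1}|\le|a|\,\big(\mathbf EX_{t+1}^2/R_t^{(t-1)}\big)^{1/2}.$$

Average over $t$ and over orbits, using the Cauchy–Schwarz and Jensen inequalities. Let $b(\kappa)$ be the right side of (20) with $\beta=\mathbf E\,R_0^{-1}$. We obtain $j(\gamma)\le\sup_p\{b(p)-\gamma p\}$. Since $b$ is concave and increasing, (16) gives (20). If $h>0$, then $R_0>1$ with positive probability, so $\beta<1$.

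Finally, by [22], in the form of [6, Theorem 3], $C_U^{fb}(\kappa)=\frac12\log\Psi$, where
$$\Psi=1+\big(\sqrt\kappa+|a|\sqrt{1-1/\Psi}\big)^2 .$$
Thus $\Psi=\kappa+2|a|\sqrt\kappa+O(1)$, which exceeds the argument of the logarithm in (20) for large $\kappa$. ∎
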